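# Sharp step-size thresholds for stochastic differential variational inequalities with vanishing monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Euler scheme with step $h$ for a stochastic differential variational inequality (SDVI) driven by one Brownian motion, as its strong monotonicity constant $\epsilon$ tends to zero. The known error estimate needs $h$ to be exponentially small in $\epsilon^{-2}$. For passive SDVIs with a scalar state, a compact constraint set and Lipschitz semialgebraic data with additive time forcing, we bound the mean error by $C\min\{1,\sqrt{h\log(1/\epsilon)}/\epsilon\}$. We prove a matching lower bound for an affine relay. For this relay we also find all limit laws of the scheme, which form a continuum. With $\lceil\kappa\epsilon^{-2}\log\log(1/\epsilon)\rceil$ steps per unit time, the scheme and the exact solution have the same limit law if and only if $\kappa\ge2$. Finally, we give an affine example with a three-dimensional state for which the Euler step must be exponentially small.

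## 1 Introduction

Differential variational inequalities, in the framework of Pang and Stewart [1], describe circuits with ideal diodes and relays. Such problems are often monotone but not strongly monotone, and a common remedy is to add $\epsilon u$ to the operator. Time-stepping for passive or regularized problems without noise is analyzed in [2, 3]. We consider the noisy problem

$$\begin{cases}dx(t)=f(t,x(t),u(t))\,dt+g(t,x(t),u(t))\,dB_t,\quad x(0)=x_0,\\ u(t)\in K,\quad\langle F(x(t),u(t))+\epsilon u(t),\,v-u(t)\rangle\ge0\quad\forall v\in K,\end{cases}\tag{1.1}$$

on $[0,T]$. Here $B$ is a one-dimensional Brownian motion, $x_0$ is deterministic, and $K\subset\mathbb R^m$ is nonempty, closed and convex. The maps $f,g,F$ are Lipschitz, and $F$ is monotone in $u$.

Let $h=T/N$ and $t_k=kh$, and let $\hat t$ be the last grid point not exceeding $t$. The Euler scheme is

$$x_h(t)=x_0+\int_0^tf(\hat r,x_h(\hat r),u_h(r))\,dr+\int_0^tg(\hat r,x_h(\hat r),u_h(r))\,dB_r,\tag{1.2}$$

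where $u_h(t)$ solves the variational inequality at the state $x_h(\hat t)$. Zhang, Chen, Huang and Li [4, Theorem 4.1] proved that

$$\|x_h-x\|_H^2+\|u_h-u\|_H^2\le C_\epsilon(h+h^2),\qquad\|y\|_H^2=\mathbb E\int_0^T|y(t)|^2dt.\tag{1.3}$$

Their proof gives $C_\epsilon=e^{O(\epsilon^{-2})}$. Yet they simulate a diode circuit with $h=0.05$ and values such as $\epsilon=0.001$. It is therefore natural to ask how small $h$ really has to be.

That circuit has a feature which suggests a hard case. In the notation of [4, Section 5.1], take $a=b=c=1$, $\epsilon=0$ and $0<x_2<9$. The variational inequality is solved by $u=(x_1,x_2,x_2,-x_1)$ for small $x_1<0$, and by $u=(x_1,-10,x_2,0)$ for small $x_1>0$. So at $x_1=0$ the noise coefficient of $x_1$ jumps from $2x_2+\sin t>0$ to $x_2-10+\sin t<0$. We isolate this change of sign in the relay

$$dx=dt+u\,dB_t,\quad x(0)=0,\qquad u\in[-1,1],\quad(\epsilon u-x)(v-u)\ge0\quad\forall v\in[-1,1].\tag{1.4}$$

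Our contributions are threefold.

1. For passive scalar SDVIs with compact $K$ and semialgebraic data (Assumption 3.1), the mean error is $O(\min\{1,\sqrt{h\log(1/\epsilon)}/\epsilon\})$. The relay attains this bound for all small $h$ and $\epsilon$ (Theorems 3.1 and 5.1).
2. For the relay, convergence in law has a different threshold, $h\sim\epsilon^2/(2\log\log(1/\epsilon))$. We identify the limit on both sides of this threshold and throughout the critical window (Theorem 4.1).
3. For an affine system with a three-dimensional state and compact $K$, the best constant in (1.3) grows exponentially in $\epsilon^{-2}$ (Theorem 5.2).

The lower bounds concern the scheme (1.2), not arbitrary algorithms. The two-dimensional circuit of [4] serves only as motivation.

The closest earlier results treat one fixed equation. Gyöngy and Rásonyi [5] and Ngo and Taguchi [6] obtained Euler bounds for irregular scalar diffusion coefficients by the method of Yamada and Watanabe [7]. Mazzonetto and Salimova [8] used local times of the error to show that the rate $1/\log N$ is sharp when a uniformly positive coefficient jumps. Taguchi and Tanaka [9] and Tanaka [10] studied which solution of a degenerate equation the scheme selects. These works do not give the joint dependence on $h$ and $\epsilon$.

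Our upper bound also smooths the absolute value as in [7]. A constant smoothing width gives only $\sqrt h/\epsilon^2$, so we let the width follow the diffusion coefficient. The moment equation behind the limit laws is the one used by Kesten [11] and Goldie [12] for random affine recursions. The last example amplifies a quadrature error, an idea of Hairer, Hutzenthaler and Jentzen [13].

Section 2 collects notation and lemmas. Section 3 proves the upper bound, Section 4 determines the limit laws, and Section 5 proves the two lower bounds.

## 2 Preliminaries

Throughout, $0<\epsilon\le1/2$ and

$$\ell=\log(1/\epsilon),\qquad\lambda=h/\epsilon^2,\qquad\delta=\min\{1,\sqrt{\lambda\ell}\}.$$

We use the following conventions.

- The positive constants $c,C$ do not depend on $h$ or $\epsilon$.
- We write $X=x_h$ and $D=x-X$. A subscript $k$ denotes the value at $t_k$, and $\mathbb E_k$ is conditional expectation at that time.
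- We put $Z_k=(B_{t_{k+1}}-B_{t_k})/\sqrt h$, and $Z$ is a standard normal variable.
- We set $\operatorname{sgn}0=0$, and $\Lambda^a(Y)$ is the symmetric local time of $Y$ at $a$. A derivative at a kink is the mean of the one-sided derivatives.
- For a convex $C^1$ function $\Phi$, we put $\mathcal B_\Phi(y,z)=\Phi(y)-\Phi(z)-\Phi'(z)(y-z)\ge0$.

For the Itô–Tanaka formula, the occupation formula and the scalar comparison theorem, see [14]. If $Y$ is the sum of a continuous square-integrable martingale and a continuous process $A$ with total variation $|A|_T$, then Tanaka's formula gives

$$\sup_a\mathbb E\Lambda_T^a(Y)\le\mathbb E|Y(T)-Y(0)|+\mathbb E|A|_T.\tag{2.1}$$

By strong monotonicity, the variational inequality in (1.1) has a unique solution $u_\epsilon(x)$ at each state $x$. Adding the inequalities for $u=u_\epsilon(x)$ and $u'=u_\epsilon(x')$ gives

$$\epsilon|u-u'|^2+\langle F(x,u)-F(x',u'),u-u'\rangle\le0.\tag{2.2}$$

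Hence $u_\epsilon$ is $C/\epsilon$-Lipschitz.

**Lemma 2.1.** *Let $\psi(z)=(3+6z^2-z^4)/8$ for $|z|\le1$ and $\psi(z)=|z|$ otherwise. Then $\Psi(y,r)=r\psi(y/r)$ is $C^2$ for $r>0$, and $|y|\le\Psi\le|y|+r$. Both first derivatives are bounded by $1$, and $\Psi_y$ has the sign of $y$. The second derivative in the direction $(v_1,v_2)$ is*

$$\frac{3}{2r}\Big(1-\frac{y^2}{r^2}\Big)^+\Big(v_1-\frac yr\,v_2\Big)^2.$$

*Proof.* The function $\psi$ is even and $C^2$, with $\psi''(z)=\frac32(1-z^2)^+$. The claims follow by convexity and differentiation. ∎

**Lemma 2.2.** *Let $\mathcal M(\alpha)=\mathbb E|1+\sqrt\lambda Z|^{1-\alpha}$. For small $\lambda$, this function decreases on $[0,1/4]$ and equals $1$ at a unique point $\alpha_*$ of that interval. As $\lambda\to0$,*

$$\alpha_*\sim\sqrt{8\lambda/\pi}\;e^{-1/(2\lambda)}.$$

*Proof.* The Gaussian tail expansion gives

$$\mathcal M(0)-1=2\sqrt\lambda\,\mathbb E(Z-\lambda^{-1/2})^+\sim\sqrt{2/\pi}\,\lambda^{3/2}e^{-1/(2\lambda)}.$$

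Uniformly in $w\in\mathbb R$ and $\alpha\in[0,1/4]$, we have $|1+w|^{1-\alpha}\log|1+w|=w+(\frac12-\alpha)w^2+O(|w|^3)$. Thus $\mathcal M'(\alpha)=-(\frac12-\alpha)\lambda+O(\lambda^{3/2})$, and $\alpha_*\sim2(\mathcal M(0)-1)/\lambda$. ∎

**Definition 2.1.** For $\beta\in[0,1]$, let $\Gamma$ solve $\Gamma(s)=s+W_s+\beta\Lambda_s^0(\Gamma)$, where $W$ is a Brownian motion. Define $Y^\beta$ by

$$Y^\beta\big(s+\beta\Lambda^0_s(\Gamma)\big)=\Gamma(s),\qquad s\ge0.$$

The equation without the drift $s$ has a unique strong solution by Harrison and Shepp [15]. By Girsanov's theorem, $\Gamma$ therefore exists and is unique in law.

The time that $Y^\beta$ spends at zero is $\beta\Lambda^0(Y^\beta)$, so the laws of the $Y^\beta$ are distinct. The process $Y^0$ is Brownian motion with unit drift. The process $Y^1$ is nonnegative and sticky at zero. It is the weak solution of $dY=dt+1_{\{Y>0\}}dB$, an equation with no strong solution [16, Theorem 3].

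## 3 Convergence of Euler scheme for scalar SDVI

This section proves the upper bound. We begin with the hypotheses and two lemmas.

**Assumption 3.1.** In addition to the conditions following (1.1), suppose that:

1. the state is scalar and $K$ is compact;
2. $g(t,x,u)=g_0(x,u)+g_1(t)$, and $K$, $F$ and $g_0$ are semialgebraic;
3. the system is passive, that is, for some $L_0,L_1\ge0$, all $t,x,x'$ and all $u,u'\in K$,
$$(x-x')\big(f(t,x,u)-f(t,x',u')\big)\le L_0(x-x')^2+L_1\langle F(x,u)-F(x',u'),u-u'\rangle.$$

Condition 3 holds if $f$ does not depend on $u$. It also holds for the circuit form $f=Ax+L_1Q^{\top}u+f_1(t)$, $F=Qx+Mu$, with $M$ positive semidefinite.

Put $b(t,x)=f(t,x,u_\epsilon(x))$, $\gamma(x)=g_0(x,u_\epsilon(x))$ and $\sigma(t,x)=\gamma(x)+g_1(t)$.

**Lemma 3.1.** *Under Assumption 3.1, there is $L\ge1$, independent of $\epsilon$, such that:*

*(i) $|b|+|\sigma|\le L(1+|x|)$, and $b,\sigma$ are $L/\epsilon$-Lipschitz;*

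*(ii) $(x-y)(b(t,x)-b(t,y))\le L(x-y)^2$;*

*(iii) $\nu=\gamma''$ is a signed measure with $|\nu|(\mathbb R)\le L/\epsilon$.*

*Proof.* Parts (i) and (ii) follow from compactness, passivity and (2.2).

By the Tarski–Seidenberg theorem, $\gamma$ is semialgebraic jointly in $(\epsilon,x)$. Call $x$ regular if $\gamma$ is $C^2$ near $x$ and $\operatorname{sgn}\gamma''$ is constant there. The pairs $(\epsilon,x)$ with $x$ not regular form a semialgebraic set with finite fibres over $\epsilon$. The cardinalities of such fibres are uniformly bounded [17, Chapters 3 and 7]. So $\gamma'$ is monotone on each of a bounded number of intervals that partition the line. Since $|\gamma'|\le C/\epsilon$, part (iii) follows. ∎

In the rest of this section, write

$$s(t)=\sigma(t,X(t)),\quad\hat s=s(\hat t),\quad\hat b=b(\hat t,X(\hat t)),\quad R=s-\hat s,\quad\rho=|s|+\epsilon.$$

By linear growth, each moment of $x$, $X$, $s$ and $\hat b$ is bounded uniformly in $t,h,\epsilon$. Thus (2.1) gives $\sup_a\mathbb E\Lambda_T^a(X)\le C$. Apply the Itô–Tanaka formula first to $\gamma(X)$ and then to $|s|$. This gives

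$$ds=\gamma'(X)\hat s\,dB+dA,\qquad d\rho=\operatorname{sgn}(s)\gamma'(X)\hat s\,dB+d\tilde A,$$

where, by Lemma 3.1 and (2.1),

$$\mathbb E|A|_T+\sup_a\mathbb E\Lambda_T^a(s)+\mathbb E|\tilde A|_T\le C/\epsilon.\tag{3.1}$$

**Lemma 3.2.** *Under Assumption 3.1, there is $c_0\in(0,1/2)$ such that $\lambda\ell\le c_0$ implies*

$$\mathbb E\int_0^T\frac{R^2}{\rho}\,dt\le\frac{Ch\ell}{\epsilon}=C\delta^2\epsilon.$$

*Proof.* Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=1_{\{|y|\le1/\epsilon\}}/(|y|+\epsilon)$. Then $|\Phi'|\le3\ell$. We use Itô's formula on $[\hat t,t]$, followed by the occupation formula and (3.1), to get

$$\mathbb E\int_0^T\mathcal B_\Phi(s,\hat s)\,dt\le h\Big(6\ell\,\mathbb E|A|_T+\frac12\mathbb E\int_0^T\Phi''(s)\,d\langle s\rangle\Big)\le\frac{Ch\ell}\epsilon.\tag{3.2}$$

Let $\Delta=B_t-B_{\hat t}$. Then $|R|\le(L/\epsilon)\big(h(1+|\hat b|)+|\hat s\Delta|\big)$.

On the event $h(1+|\hat b|)\ge|\hat s\Delta|$, the contribution to $\mathbb E[R^2/\rho]$ is at most $Ch^2/\epsilon^3\le Ch/\epsilon$. Off this event, $|R|\le2L|\hat s\Delta|/\epsilon$, and there are three cases.

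- Suppose $|\Delta|>\epsilon/(4L)$. Since $\Delta$ is independent of $\hat s$, the contribution is at most $Ch\epsilon^{-3}e^{-c/\lambda}$. This is at most $Ch/\epsilon$ if $c_0$ is small.
- Suppose $|\Delta|\le\epsilon/(4L)$ and $|\hat s|>1/(2\epsilon)$. Then $|R|\le|\hat s|/2$, so $\rho\ge1/(4\epsilon)$. The contribution is at most $Ch/\epsilon$.
- Suppose $|\Delta|\le\epsilon/(4L)$ and $|\hat s|\le1/(2\epsilon)$. Every $y$ between $s$ and $\hat s$ satisfies $|y|\le\min\{3|s|,1/\epsilon\}$. Hence $R^2/\rho\le6\mathcal B_\Phi(s,\hat s)$.

Integrating in $t$ and using (3.2) proves the lemma. ∎

We can now state the main result of this section.

**Theorem 3.1.** *Under Assumption 3.1, for all $N\ge1$ and $0<\epsilon\le1/2$,*

$$\sup_{t\le T}\mathbb E|x_h(t)-x(t)|\le C\min\Big\{1,\frac{\sqrt{h\log(1/\epsilon)}}{\epsilon}\Big\}.$$

*Proof.* By the moment bounds, we may assume that $\lambda\ell\le c_0$ and $L\delta\le1/2$. Put $r=\delta\epsilon\rho$. By (3.1), the finite variation part of $r$ has expected total variation at most $C\delta$.

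We first prove an occupation estimate. Fix $a\in\mathbb R$ and apply Itô's formula to $\Psi(X-a,2r)$. Its expected increment and its expected first-order terms are bounded uniformly in $a$. By Lemma 2.1 and $L\delta\le1/2$, the second-order term is at least $c\,1_{\{|X-a|\le r\}}\hat s^2/r$. Therefore

$$\mathbb E\int_0^T1_{\{|X-a|\le r\}}\frac{\hat s^2}\rho\,dt\le C\delta\epsilon.$$

Since $\rho\le3(\hat s^2+R^2+\epsilon^2)/\rho$ and $\rho\ge\epsilon$, Lemma 3.2 yields

$$\sup_a\mathbb E\int_0^T\rho\,1_{\{|X-a|\le r\}}\,dt\le C\epsilon.\tag{3.3}$$

Next apply Itô's formula to $\Psi(D,r)$. We use Lemma 3.1(ii) and the bound $\mathbb E|b(t,X)-\hat b|\le C\sqrt h/\epsilon\le C\delta$. This gives

$$\mathbb E|D(t)|\le C\delta+L\int_0^t\mathbb E|D(\tau)|\,d\tau+\mathbb E\int_0^T1_{\{|D|\le r\}}\frac{w^2}r\,d\tau,\tag{3.4}$$

where

$$\begin{aligned}w&=\sigma(\cdot,x)-\hat s-\frac D\rho\operatorname{sgn}(s)\gamma'(X)\hat s\\&=\big[\gamma(x)-\gamma(X)-\gamma'(X)D\big]+R+\frac D\rho\,\gamma'(X)\big(\epsilon+\operatorname{sgn}(s)R\big).\end{aligned}$$

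Let $I=[X-r,X+r]$. On $\{|D|\le r\}$, the bracket is at most $r|\nu|(I)$ in absolute value, and the last term is at most $L\delta(\epsilon+|R|)$. Using $r\ge\delta\epsilon^2$ and $|\nu|(I)\le L/\epsilon$, we obtain on this event

$$\frac{w^2}r\le C\Big(\delta\rho\,|\nu|(I)+\frac{R^2}{\delta\epsilon\rho}+\delta\Big).$$

Integrating (3.3) against $|\nu|(da)$ gives $\mathbb E\int_0^T\rho\,|\nu|(I)\,dt\le C$. Together with Lemma 3.2, this bounds the last term of (3.4) by $C\delta$. Gronwall's inequality completes the proof. ∎

## 4 Limit laws of Euler scheme for the relay

We now consider (1.4) and its scheme on $[0,\infty)$. Here $u=\sigma(x)$ with $\sigma(x)=\max\{-1,\min\{1,x/\epsilon\}\}$, and

$$X_{k+1}=X_k+h+\sigma(X_k)\sqrt h\,Z_k.$$

The comparison theorem gives $x(t)\ge0$. The scheme, however, can change sign.

All limits below are along sequences with $\epsilon,h\to0$, and convergence in law refers to $C([0,\infty))$. For a fixed but arbitrary $T$, put

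$$\mu(\cdot)=h\sum_{t_k<T}\mathbb P(X_k\in\cdot),\qquad\mathcal GV(x)=\frac{\mathbb EV(x+h+\sigma(x)\sqrt hZ)-V(x)}h.$$

**Lemma 4.1.** *The laws of $X$ are tight. Let $Y$ be a limit point and let $O(t)=\int_0^t1_{\{Y=0\}}ds$.*

*(i) The process $Y(t)-t$ is a martingale with bracket $t-O(t)$. In a Skorokhod representation along a subsequence, $u_h\to\operatorname{sgn}Y$ in $L^2_{\rm loc}(dt)$ almost surely.*

*(ii) If $O=\beta\Lambda^0(Y)$ with $\beta\in[0,1]$, then $Y$ has the law of $Y^\beta$.*

*The same statements hold for $(x,u)$ in place of $(X,u_h)$.*

*Proof.* Since $|u_h|\le1$, the pairs $(X,\int_0^\cdot u_h^2ds)$ are tight and have bounded moments. For a limit $(Y,A)$, the process $Y(t)-t$ is therefore a martingale with Lipschitz bracket $A$.

At each time with $Y\ne0$, eventually $u_h=\operatorname{sgn}Y$, so $A'=1$ on $\{Y\neq0\}$. The occupation formula gives $A'=0$ almost everywhere on $\{Y=0\}$. Hence $A(t)=t-O(t)$ and $\int_0^Tu_h^21_{\{Y=0\}}ds\to0$. This proves (i).

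The function $A$ is strictly increasing. Indeed, if it were constant on an interval, then $Y$ would be strictly increasing there, which forces $A'=1$ almost everywhere there. It is also unbounded, since otherwise $Y(t)-t$ would converge and $A'$ would eventually equal $1$.

By the Dambis–Dubins–Schwarz theorem, $\Gamma=Y\circ A^{-1}$ satisfies $\Gamma(s)=W_s+A^{-1}(s)$. Under the hypothesis of (ii), $A^{-1}(s)=s+\beta\Lambda^0_s(\Gamma)$. This is Definition 2.1. The proof for $(x,u)$ is identical. ∎

**Lemma 4.2.** *The measure $\mu$ has the following properties.*

*(i) For $r>0$, $\int_{[-r,r]}\sigma^2d\mu\le C(r+h+\sqrt h\,\sigma(r))$.*

*(ii) If $\lambda\le1$, $M\ge1$ and $a>0$, then $\mu(M\epsilon^2\le|x|\le a)\le C(1/M+a)$.*

*(iii) If $\lambda\to0$, $M\ge1$ and $0<r\le1$, then $\limsup\mu([-M\epsilon^2,r\epsilon^2])\le Ce^Mr$.*

*Proof.* For $t\in[t_k,t_{k+1}]$, we have $|X(t)-X_k|\le h+\sqrt h|\sigma(X_k)|$ with conditional probability at least $1/2$. The occupation formula and (2.1) now give (i).

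If $\lambda\le1$ and $r\ge\epsilon^2$, part (i) gives $\mu(r\le|x|\le2r)\le C(\epsilon^2/r+r)$. Summing over dyadic values of $r$ proves (ii).

For (iii), put $y_k=X_k/\epsilon^2$. Then $y_{k+1}=y_k+\lambda+\sqrt\lambda\,v_kZ_k$, where $v_k=\sigma(X_k)/\epsilon$ satisfies $|v_k|\le|y_k|$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set

$$\phi(y)=\int_{-\infty}^ye^z\chi(z/r)\,dz.$$

This function is bounded, and its derivatives decay exponentially. Moreover $y^2\phi''(y)\ge-Cr$. Apply Taylor's formula on $\{|Z_k|\le1/(2\sqrt\lambda)\}$, whose complement has probability $o(\lambda)$. Uniformly in $y_k$, we get

$$\begin{aligned}\mathbb E_k\phi(y_{k+1})-\phi(y_k)&=\lambda\big(\phi'(y_k)+\tfrac12v_k^2\phi''(y_k)+o(1)\big)\\&\ge\lambda\big(e^{y_k}1_{\{y_k\le r\}}-Cr+o(1)\big).\end{aligned}$$

Take expectations, sum over $k$, and multiply by $\epsilon^2$ to obtain (iii). ∎

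For $0<\alpha<1$, define the test function

$$V(x)=\begin{cases}\epsilon^\alpha|x|^{1-\alpha},&|x|\le\epsilon,\\(1-\alpha)|x|+\alpha\epsilon,&|x|>\epsilon.\end{cases}$$

It satisfies $\big|V(x)-|x|\big|\le\alpha|x|+\epsilon$.

**Lemma 4.3.** *Suppose that $\lambda\to0$, $\alpha/\lambda\to0$ and $\alpha\ell\to\vartheta<\infty$. Let $w(x)=e^\vartheta$ for $|x|\le\epsilon$, and $w(x)=\operatorname{sgn}x$ otherwise. Then*

$$\int\Big|\mathcal GV-\frac{\mathcal M(\alpha)-1}h\,V1_{[-\epsilon,\epsilon]}-w\Big|\,d\mu\to0.$$

*Proof.* Put $z=x+\sigma(x)\sqrt hZ$ and write $\mathcal GV=G_1+G_2$, where

$$hG_1(x)=\mathbb EV(z)-V(x),\qquad hG_2(x)=\mathbb E[V(z+h)-V(z)].$$

We first estimate $G_1$ for $|x|\le\epsilon$. In this case $z=x(1+\sqrt\lambda Z)$, and Taylor's formula gives

$$0\le V(z)-\epsilon^\alpha|z|^{1-\alpha}\le\frac\alpha{2\epsilon}\big((|z|-\epsilon)^+\big)^2\le\frac{\alpha h}{2\epsilon}\sigma(x)^2Z^2.$$

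Hence $|G_1-(\mathcal M(\alpha)-1)V/h|\le\alpha\sigma^2/\epsilon$ on $[-\epsilon,\epsilon]$. By Lemma 4.2(i), the $\mu$-integral of this error is at most $C\alpha$.

Now let $j\epsilon<x\le(j+1)\epsilon$ with $j\ge1$. Since $|V(z)-(1-\alpha)z-\alpha\epsilon|\le\alpha\epsilon1_{\{z<\epsilon\}}+2z^-$, we have

$$h|G_1(x)|\le C\epsilon\big(\alpha e^{-(j-1)^2/(2\lambda)}+e^{-j^2/(2\lambda)}\big).$$

The function $G_1$ is even, and $\mu(\epsilon<|x|\le(j+1)\epsilon)\le Cj\epsilon$. Therefore

$$\int_{|x|>\epsilon}|G_1|\,d\mu\le C\big(\alpha+e^{-1/(2\lambda)}\big)/\lambda\to0.$$

It remains to treat $G_2$. On $[0,\infty)$ the function $V$ is increasing and concave, with $V(0)=0$. Thus $|G_2|\le V(h)/h=(\epsilon\lambda)^{-\alpha}\le C$. Moreover,

$$V'(z)=(1-\alpha)\operatorname{sgn}(z)\max\{1,\epsilon/|z|\}^\alpha.$$

For fixed $0<r\le1\le M$ and $a>0$, it follows that $G_2-w\to0$ uniformly on $[r\epsilon^2,M\epsilon^2]\cup\{|x|\ge a\}$. By Lemma 4.2, the complement of this set has measure at most $C(e^Mr+1/M+a)+o(1)$. Let $r,a\to0$ and then $M\to\infty$. ∎

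The main result of this section is as follows.

**Theorem 4.1.** *For the relay (1.4), the exact solution converges in law to $Y^1$ as $\epsilon\to0$. If $\epsilon,h\to0$ and*

$$\Theta:=\sqrt{\frac{8h}{\pi\epsilon^2}}\;\exp\Big(-\frac{\epsilon^2}{2h}\Big)\log\frac1\epsilon\;\longrightarrow\;\theta\in[0,\infty],$$

*then $x_h$ converges in law to $Y^\beta$ with $\beta=e^{-\theta}$.*

*Proof.* A limit point $Y$ of the exact solutions is nonnegative. Tanaka's formula then reads $Y=Y-O+\Lambda^0(Y)$, so Lemma 4.1 applies with $\beta=1$.

Now let $Y$ be a limit point of $X$. After passing to a subsequence, one of three cases occurs.

*Case 1: $\theta<\infty$.* Then $\lambda\to0$. Take $\alpha=\alpha_*$. By Lemma 2.2, we have $\mathcal M(\alpha)=1$, $\alpha/\lambda\to0$ and $\alpha\ell\to\theta$.

The sequence $V(X_k)-h\sum_{j<k}\mathcal GV(X_j)$ is a martingale. By Lemma 4.3, it differs from $|X_k|-h\sum_{j<k}w(X_j)$ by $o(1)$ in $L^1$, uniformly for $t_k\le T$. Lemma 4.1(i) and uniform integrability show that

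$$|Y(t)|-\int_0^t\operatorname{sgn}Y\,ds-e^\theta O(t)$$

is a martingale. Comparing with Tanaka's formula gives $\Lambda^0(Y)=e^\theta O$, and Lemma 4.1(ii) applies.

*Case 2: $\theta=\infty$ and $\lambda\to0$.* Fix $\vartheta>0$ and take $\alpha=\vartheta/\ell$. Eventually $\alpha\le\alpha_*$, so $\mathcal M(\alpha)\ge1$ and $\alpha/\lambda\to0$. Telescoping gives $\int\mathcal GV\,d\mu\le C$. Hence Lemma 4.3 yields

$$\limsup\mu([-\epsilon,\epsilon])\le Ce^{-\vartheta},$$

with $C$ independent of $\vartheta$. By Lemma 4.1(i), $O=0$, so $\beta=0$.

*Case 3: $\lambda\ge\lambda_0$ for some $\lambda_0\in(0,1)$.* Here $\theta=\infty$, and constants may depend on $\lambda_0$. Fix $\alpha\in(0,1/2)$ such that

$$\mathbb E\big((1+vZ)^+\big)^{1-\alpha}\ge1+c\qquad\text{for all }v\ge\sqrt{\lambda_0}.\tag{4.1}$$

Such an $\alpha$ exists by continuity. Indeed, the left side exceeds $1$ at $\alpha=0$, and it tends to infinity with $v$, uniformly for $\alpha\le1/2$.

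Put $a=\max\{\epsilon,\sqrt h\}\le C\sqrt h$. Let $U(x)=a^\alpha(x^+)^{1-\alpha}$ for $x\le a$, and continue $U$ by its tangent for $x>a$. Then $U$ is nondecreasing and dominates $a^\alpha(x^+)^{1-\alpha}$.

For $x\le0$, we have $U(x)=0$. For $0<x\le a$, we have $\sigma(x)\sqrt h=vx$ with $v\ge\sqrt{\lambda_0}$. So (4.1) gives

$$h\,\mathcal GU(x)\ge c\,\mathbb EU(x+h+\sigma(x)\sqrt hZ)\ge0\qquad(x\le a).$$

If $|x|\le\epsilon$, the next state $x(1+\sqrt\lambda Z)+h$ is at least $h$ with probability at least $c$. On $[-\epsilon,\epsilon]$ we therefore have $\mathcal GU\ge cU(h)/h\ge ch^{-\alpha/2}$.

For $ja<x\le(j+1)a$ with $j\ge1$, the bound $U(z)\ge(1-\alpha)z+\alpha a1_{\{z\ge a\}}$ gives $h\,\mathcal GU(x)\ge-ae^{-(j-1)^2/2}$. By Lemma 4.2(i),

$$\int_{x>a}\mathcal GU\,d\mu\ge-Ca^2/h\ge-C.$$

Since $\int\mathcal GU\,d\mu\le C$, we conclude that $\mu([-\epsilon,\epsilon])\le Ch^{\alpha/2}$. Again $O=0$ and $\beta=0$. ∎

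**Corollary 4.1.** *For the relay, fix $\kappa>0$, let $1/h=\lceil\kappa\epsilon^{-2}\log\log(1/\epsilon)\rceil$, and let $\epsilon\to0$. If $\kappa\ge2$, then $x_h$ converges in law to $Y^1$, the limit of the exact solutions. If $\kappa<2$, it converges in law to Brownian motion with unit drift.*

*Proof.* In this case $\Theta\sim\sqrt{8/(\pi\kappa\log\ell)}\;\ell^{1-\kappa/2}$. ∎

Since $\Theta$ increases continuously from $0$ to $\infty$ with $h$, every $Y^\beta$ arises as a limit of the scheme.

## 5 Two lower bounds

We first show that Theorem 3.1 is sharp, and then that it does not extend to systems.

### 5.1 The relay

Consider (1.4) with $T=1$. The error $D$ is a martingale with uniformly bounded moments. Put $e=\mathbb E|D(1)|$. The Cauchy–Schwarz inequality gives

$$e^2\le\mathbb ED(1)^2\le C\sqrt e.\tag{5.1}$$

Define

$$p=\tfrac14\mathbb E\big((1+B_1)^-\big)^2,\quad M=2/p,\quad d=\epsilon^2\delta\sqrt\ell,\quad\mathcal A_k=\{x_k\le M\epsilon^2,\ |D_k|\le d\}.$$

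In the next two lemmas, $\lambda\le1$ and $\epsilon$ is sufficiently small. In particular, $\lambda\le\delta^2$.

**Lemma 5.1.** *There is $c_1>0$ such that $e\le c_1\delta$ implies $h\sum_{k<N}\mathbb P(\mathcal A_k)\ge2p$.*

*Proof.* Since $x\ge0$, Itô's isometry gives

$$\int_0^1\mathbb P(x(t)<\epsilon)\,dt\ge\mathbb E\int_0^1(1-u)^2dt=\mathbb E\big(1+B_1-x(1)\big)^2\ge4p.$$

By (2.1), $\mathbb E\Lambda_1^a(x)\le2$. So the expected time spent in $(M\epsilon^2,\epsilon)$ is at most $2\int_{M\epsilon^2}^\infty\epsilon^2a^{-2}da=p$. The Markov property and the comparison theorem show that $\mathbb P(x(t)\le M\epsilon^2)$ is nonincreasing in $t$. Hence

$$h\sum_{k<N}\mathbb P(x_k\le M\epsilon^2)\ge3p.\tag{5.2}$$

Suppose that $x_k\le M\epsilon^2$. Since $|\sigma(x)|\le|x|/\epsilon$ and $\lambda\le1$, Gronwall's inequality gives $\mathbb E_k(x(t)-x_k)^2\le C\lambda\epsilon^4$ for $t\in[t_k,t_{k+1}]$. Consequently

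$$D_{k+1}-D_k=(\sigma(x_k)-\sigma(X_k))\sqrt h\,Z_k+\eta_k,\qquad\mathbb E_k\eta_k^2\le Ch^2.$$

If also $|X_k|>\epsilon$, then $\mathbb E_k(D_{k+1}-D_k)^2\ge ch$. By (5.1), these events contribute at most $C\sqrt e$ to (5.2).

Suppose instead that $|X_k|\le\epsilon$ and $|D_k|>d$. The leading term is then $\sqrt\lambda D_kZ_k$. By Chebyshev's inequality, the conditional probability that $|\eta_k|>\sqrt\lambda\,d/4$ is at most $C/\ell$. Considering the event $1/2\le|Z_k|\le1$, we find that with conditional probability at least $c$,

$$\sqrt\lambda\,|D_k|/4\le|D_{k+1}-D_k|\le2|D_k|.$$

Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=d/(d+|y|)^2$. On the displayed event, $\mathcal B_\Phi(D_{k+1},D_k)\ge\lambda d/512$. On the other hand,

$$\sum_{k<N}\mathbb E\,\mathcal B_\Phi(D_{k+1},D_k)=\mathbb E\Phi(D(1))\le e.$$

These events therefore contribute at most $Che/(\lambda d)\le Ce/\delta$ to (5.2). For small $c_1$, the two contributions add up to at most $p$. ∎

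**Lemma 5.2.** *There is an integer $n\ge1$ with $nh\le\epsilon^2\ell$ such that, on $\mathcal A_k$,*

$$\mathbb E_k|D_{k+n}|\ge|D_k|+c\,nh\delta.$$

*Proof.* We condition on the past at $t_k$ and rescale. Put $W_s=(B_{t_k+\epsilon^2s}-B_{t_k})/\epsilon$. Consider the linear equation and its Euler scheme

$$dy=ds+y\,dW,\qquad Y_{j+1}=Y_j(1+\sqrt\lambda Z_{k+j})+\lambda,$$

started at $y(0)=x_k/\epsilon^2\in[0,M]$ and $Y_0=X_k/\epsilon^2$. Then $|y(0)-Y_0|\le\delta\sqrt\ell$.

Write $S=n\lambda$. The inequalities of Doob and Gronwall give an absolute constant $C_0\ge1$ such that

$$\mathbb E\Big[\sup_{s\le S}y(s)^2+\max_{j\le n}Y_j^2\Big]\le C\ell e^{C_0S},\qquad\mathbb E(y(S)-Y_n)^2\le C(\delta^2\ell+\lambda)e^{C_0S}.$$

Choose $n=\lfloor\ell/(2C_0\lambda)\rfloor$. Then $c\ell\le S\le\ell$ and $e^{C_0S}\le\epsilon^{-1/2}$.

If $y$ and $Y$ stay in $[-1/\epsilon,1/\epsilon]$, they coincide with the rescaled solution and scheme. The exit event has probability at most $C\ell\epsilon^{3/2}$. By the Cauchy–Schwarz inequality,

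$$\epsilon^{-2}\,\mathbb E_k|D_{k+n}|\ge\mathbb E|y(S)-Y_n|-C\delta\ell\sqrt\epsilon.\tag{5.3}$$

We test the linear error against

$$\xi=\exp\Big(i\omega\sum_{j<n}Z_{k+j}^2\Big),\qquad\omega=\min\{n^{-1/2},S^{-1}\}.$$

Here $|\xi|=1$ and $|\mathbb E\xi|=(1+4\omega^2)^{-n/4}\ge\exp(-1)$. Averaging over the signs of the $Z_{k+j}$ gives

$$\mathbb E[Y_n\xi]=(Y_0+S)\,\mathbb E\xi.$$

For the exact solution, we have

$$y(S)=y(0)\mathcal E_0+\int_0^S\mathcal E_r\,dr,\qquad\mathcal E_r=\exp\big(W_S-W_r-(S-r)/2\big).$$

Under the density $\mathcal E_r$, the $Z_{k+j}$ are independent normal variables of variance one. Their means are $m_j=|[j\lambda,(j+1)\lambda]\cap[r,S]|/\sqrt\lambda$. Gaussian integration gives

$$\mathbb E[\mathcal E_r\xi]=\exp(\zeta q_r)\,\mathbb E\xi,\qquad\zeta=\frac{i\omega}{1-2i\omega},\qquad q_r=\sum_{j<n}m_j^2,$$

where $(S-r-1)^+\le q_r\le S$.

Since $\omega\le1$ and $\omega S\le1$, we have $\operatorname{Im}\exp(\zeta q)\ge c\,\omega q$ for $0\le q\le S$. As $y(0)\ge0$ and $Y_0+S$ is real, it follows that

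$$\mathbb E|y(S)-Y_n|\ge c\operatorname{Im}\frac{\mathbb E[(y(S)-Y_n)\xi]}{\mathbb E\xi}\ge c\,\omega S^2=cS\min\{\sqrt{\lambda S},1\}\ge cS\delta.$$

Both the remainder in (5.3) and $\epsilon^{-2}|D_k|\le\delta\sqrt\ell$ are $o(S\delta)$ as $\epsilon\to0$, uniformly in $\lambda$. Since $\epsilon^2S=nh$, the lemma follows. ∎

**Theorem 5.1.** *For the relay (1.4) on $[0,1]$, there are $c,C,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $h=1/N\le\epsilon_0$,*

$$c\min\Big\{1,\frac{\sqrt{h\log(1/\epsilon)}}\epsilon\Big\}\le\mathbb E|x_h(1)-x(1)|\le C\min\Big\{1,\frac{\sqrt{h\log(1/\epsilon)}}\epsilon\Big\}.$$

*As $\epsilon,h\to0$, the left side of (1.3) tends to zero if and only if $h\log(1/\epsilon)/\epsilon^2\to0$.*

*Proof.* The relay satisfies Assumption 3.1, so Theorem 3.1 gives the upper bound.

Let $\lambda\le1$. We may assume $e\le c_1\delta$, since otherwise the lower bound holds. The process $|D|$ is a submartingale, so Lemmas 5.1 and 5.2 give

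$$ne\ge\sum_{k\le N-n}\big(\mathbb E|D_{k+n}|-\mathbb E|D_k|\big)\ge c\,nh\delta\sum_{k\le N-n}\mathbb P(\mathcal A_k)\ge c\,n\delta(2p-nh).$$

For small $\epsilon$ we have $nh\le p$, and hence $e\ge c\delta$.

Now take any sequence with $\lambda>1$ and $\epsilon,h\to0$. Since $x(1)\ge0$, Theorem 4.1 and uniform integrability give

$$e\ge\mathbb EX(1)^-\to\mathbb E(1+B_1)^->0.$$

Thus $e\ge c$ for $\lambda>1$, once $\epsilon_0$ is small enough.

Finally, $\|x_h-x\|_H^2\le\mathbb ED(1)^2=\|u_h-u\|_H^2$. The last assertion now follows from (5.1). ∎

For example, if $h\sim\epsilon^2/\log(1/\epsilon)$, the scheme has the correct limit law, but its mean error stays bounded away from zero.

### 5.2 A system with a three-dimensional state

Let $K$ be the closed unit disc, let $J$ be the rotation of $\mathbb R^2$ by a right angle, and let $e_1=(1,0)^{\top}$. Put $\varphi(t)=(\min\{t,1-t\})^+$. For $x=(z,y)\in\mathbb R^2\times\mathbb R$ and $T=2$, consider

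$$\begin{cases}dz=\Big[Ju+\Big(y-\int_0^t\varphi(r)\,dr\Big)e_1\Big]dB_t,\qquad dy=\varphi(t)\,dt,\qquad x(0)=0,\\ u\in K,\quad\langle\epsilon u-z,\,v-u\rangle\ge0\quad\forall v\in K.\end{cases}\tag{5.4}$$

The data are affine in $(x,u)$. They satisfy Assumption 3.1 except that the state is not scalar. The exact solution has $z=u=0$.

**Theorem 5.2.** *For (5.4), let $N$ be divisible by $4$, and let $\epsilon,h\to0$ with $h\ge\exp(-\epsilon^{-2}/100)$. Then*

$$\liminf\mathbb E|x_h(2)-x(2)|\ge1/\sqrt2,\qquad\liminf\|u_h-u\|_H^2\ge1/2.$$

*In particular, the constant in (1.3) must satisfy $C_\epsilon\ge c\exp(\epsilon^{-2}/100)$ for small $\epsilon$.*

*Proof.* In this proof, $z_k,y_k,u_k$ denote the Euler values. The function $\varphi$ is affine on each grid interval, so

$$y_k-\int_0^{t_k}\varphi(r)\,dr=-\frac h2\,\varphi(t_k).$$

At $t_k=1-h$, this gives $z_{k+1}=z_k+v\sqrt hZ_k$ with $v=Ju_k-h^2e_1/2$. There are two possibilities.

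- If $|v|\ge\epsilon h^2/4$, the conditional probability that $|z_{k+1}|<\epsilon h^3$ is at most $C\sqrt h$.
- If $|v|<\epsilon h^2/4$, then $|z_k|\ge\epsilon|u_k|\ge\epsilon h^2/4$. Hence $|z_{k+1}|\ge\epsilon h^2(1-\sqrt h|Z_k|)/4$.

In either case, $|z_h(1)|\ge\epsilon h^3$ with probability tending to one.

For $t_k\ge1$ the quadrature error vanishes. Since $Ju_k\perp z_k$,

$$|z_{k+1}|^2=|z_k|^2+h|u_k|^2Z_k^2.\tag{5.5}$$

Thus $|z_k|$ is nondecreasing. As long as $|z_k|\le\epsilon$, its square is multiplied by $1+\lambda Z_k^2$ at each step.

With probability tending to one, at least a quarter of the $1/(2h)$ steps in $[1,3/2]$ have $|Z_k|\ge1$. On the intersection of the two likely events, $|z_h(3/2)|\le\epsilon$ would imply

$$6\log\frac1h\ge\frac{\log(1+\lambda)}{8h}\ge\frac{\log2}8\min\{\epsilon^{-2},h^{-1}\}.$$

This is impossible for small $h$, because $\log(1/h)\le\epsilon^{-2}/100$ and $6/100<(\log2)/8$.

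Therefore $|u_h|=1$ on $[3/2,2]$ with probability tending to one. By (5.5) and the law of large numbers, $|z_h(2)|^2\ge1/2-o(1)$ in probability. Both lower limits follow. The bound on $C_\epsilon$ is obtained by taking the largest admissible $N$. ∎

## References

[1] J.-S. Pang, D. E. Stewart, Differential variational inequalities, *Math. Program.* 113 (2008), 345–424.

[2] L. Han, A. Tiwari, M. K. Camlibel, J.-S. Pang, Convergence of time-stepping schemes for passive and extended linear complementarity systems, *SIAM J. Numer. Anal.* 47 (2009), 3768–3796.

[3] X. Chen, Z. Wang, Convergence of regularized time-stepping methods for differential variational inequalities, *SIAM J. Optim.* 23 (2013), 1647–1671.

[4] Y.-J. Zhang, T. Chen, N.-J. Huang, X.-S. Li, Stochastic differential variational inequalities with applications, arXiv:2212.08366.

[5] I. Gyöngy, M. Rásonyi, A note on Euler approximations for SDEs with Hölder continuous diffusion coefficients, *Stochastic Process. Appl.* 121 (2011), 2189–2200.

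[6] H.-L. Ngo, D. Taguchi, Strong convergence for the Euler–Maruyama approximation of stochastic differential equations with discontinuous coefficients, arXiv:1604.01174.

[7] T. Yamada, S. Watanabe, On the uniqueness of solutions of stochastic differential equations, *J. Math. Kyoto Univ.* 11 (1971), 155–167.

[8] S. Mazzonetto, D. Salimova, The logarithmic strong convergence rate of the Euler–Maruyama scheme for SDEs with discontinuous diffusion is sharp, arXiv:2612.20184.

[9] D. Taguchi, A. Tanaka, On the Euler–Maruyama scheme for degenerate stochastic differential equations with non-sticky condition, arXiv:1902.05712.

[10] A. Tanaka, Initialization-dependent solution selection by the Euler–Maruyama scheme for a degenerate SDE, arXiv:2610.13800.

[11] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.* 131 (1973), 207–248.

[12] C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, *Ann. Appl. Probab.* 1 (1991), 126–166.

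[13] M. Hairer, M. Hutzenthaler, A. Jentzen, Loss of regularity for Kolmogorov equations, *Ann. Probab.* 43 (2015), 468–527.

[14] D. Revuz, M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.

[15] J. M. Harrison, L. A. Shepp, On skew Brownian motion, *Ann. Probab.* 9 (1981), 309–313.

[16] I. Karatzas, A. N. Shiryaev, M. Shkolnikov, On the one-sided Tanaka equation with drift, arXiv:1108.4069.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
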